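\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the limit theorem for the dimension of the non-Gaussian subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nordhausen, Oja, Tyler and Virta found the limiting behavior of a test for the dimension of the non-Gaussian subspace based on fourth order blind identification (FOBI). We give a short proof of their theorem under finite fourth moments, using one Hermite polynomial and one rescaled determinant. Their statistic has two inequivalent definitions in the literature, and neither makes all parts of the printed theorem true. We prove each part for the definition to which it applies. As a supplement, we show that the eigenvalue definition, which gives the stated null distribution, also gives a conservative test when the tested dimension is too large.
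\end{abstract}

\begin{IEEEkeywords}
Fourth order blind identification (FOBI), Hermite polynomials, non-Gaussian component analysis.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Let $\bo x_1,\dots,\bo x_n$ be independent copies of the $p$-variate vector
\[
\bo x=\bo A\bo z+\bo b,
\]
with $\bo A$ invertible, $E(\bo z)=\bo 0$ and $\Cov(\bo z)=\bo I_p$. In non-Gaussian component analysis (NGCA) \cite{Blanchard}, the first $q$ coordinates of $\bo z$ form the signal $\bo z_{(1)}$. The other $p-q$ form the noise $\bo z_{(2)}$, which is Gaussian and independent of the signal. FOBI \cite{Cardoso} separates the two by means of
\[
\bo R=E\left[\|\bo y\|^2\bo y\bo y'\right],\qquad
\bo y=\Cov(\bo x)^{-1/2}(\bo x-E(\bo x)),
\]
whose eigenvalues in the noise directions equal $p+2$.

Nordhausen, Oja, Tyler and Virta \cite{NOTV} obtained the limiting behavior of a test for $q$ based on the sample version of $\bo R$. The test was introduced for independent components in \cite{NOT}, and the later account \cite{RN} refers to \cite{NOTV} for the proof. That proof linearizes a product of estimated scatter matrices and finds the covariance matrix of its vectorized noise block. It then splits the statistic into two asymptotically independent parts, and passes to eigenvalues by the perturbation theory of Eaton and Tyler \cite{ET}. The calculations behind the linearization and the constants are omitted there.

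We start instead from an exact identity: the centered FOBI matrix is the average of a Hermite polynomial over the whitened data. In the noise block, whitening has no first order effect on this average, so there are no correction terms to compute. A rescaled determinant then replaces the perturbation theory. Both devices have earlier uses. The insensitivity of Hermite polynomials to estimated parameters is known from normality testing \cite{BM}; see \cite{Klar,AFS} for related multivariate work. Rescaling a determinantal equation goes back to Hsu \cite{Hsu}.

Section~\ref{sec:stat} defines the statistics and Section~\ref{sec:asy} states the results. Section~\ref{sec:final} shows why two definitions must be kept apart. The theorem of \cite{NOTV} is proved in Section~\ref{sec:proof}, and the supplement in Section~\ref{sec:supp}.

We write $\ave$ for an average over $i=1,\dots,n$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The true and the tested noise dimensions are
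\[
d=p-q\qquad\mbox{and}\qquad m=p-k,\quad 0\le k\le p-1.
\]

\section{Test statistics for the dimension}\label{sec:stat}

Put $\bo M=\bo R-(p+2)\bo I_p$. The hypothesis that the eigenvalue $p+2$ of $\bo R$ has multiplicity $p-k$ reads
\[
H_{0,k}:\quad \operatorname{rank}(\bo M)=k.
\]
The matrix $\widehat{\bo S}=\ave\,(\bo x_i-\bar{\bo x})(\bo x_i-\bar{\bo x})'$ is invertible with probability tending to one, and we work on that event. Let $\bo y_i=\widehat{\bo S}^{-1/2}(\bo x_i-\bar{\bo x})$ and
\[
\widehat{\bo M}=\ave\left\{\|\bo y_i\|^2\bo y_i\bo y_i'\right\}-(p+2)\bo I_p,
\]
and order the eigenvalues of $\widehat{\bo M}$ so that $|\hat\lambda_1|\le\dots\le|\hat\lambda_p|$. The two definitions of the test statistic are
\[
T_k=\frac1m\sum_{j=1}^m\hat\lambda_j^2
\quad\mbox{and}\quad
T_k^\circ=\frac1m\min_{\bo U'\bo U=\bo I_m}\|\bo U'\widehat{\bo M}\bo U\|^2 .
\]
The formula displayed in \cite{NOTV} is $T_k^\circ$. The discussion there and the appeal to \cite{ET} concern the eigenvalue statistic $T_k$, which is also, up to scaling, the definition in \cite{RN}. The two can differ because $\widehat{\bo M}$ can be indefinite.

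An invertible affine map of the data multiplies all the $\bo y_i$ by one orthogonal matrix, and so changes neither statistic. We therefore take $\bo x_i=\bo z_i$ from now on. In these coordinates the comparison statistic of \cite{NOTV} is
\[
T_k^*=\frac1m\|\bo V_k'\widehat{\bo M}\bo V_k\|^2,\qquad \bo V_k=(\bo 0,\bo I_m)'.
\]

\section{Asymptotic test for the dimension}\label{sec:asy}

Let $\sigma_1=\Var(\|\bo z\|^2)+8$ and
\[
C_k\sim 2\sigma_1\chi^2_{(m-1)(m+2)/2}+(2\sigma_1+4m)\chi^2_1,
\]
the two summands being independent. The following is Theorem~1 of \cite{NOTV}, with the statistic in each part made explicit.

\begin{theorem}\label{th:main}
Suppose that $E\|\bo z\|^4<\infty$ and that $H_{0,q}$ holds.\\
(i) If $k<q$, then $T_k\to_P c$ for a constant $c>0$.\\
(ii) If $k=q$, then $nmT_k\to_d C_k$.\\
(iii) If $k>q$, then $nmT_k^\circ\le nmT_k^*\to_d C_k$.
\end{theorem}

The additional assumption of \cite{NOTV}, that no standardized projection of the signal has fourth moment $3$, is not needed.

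Part (iii) serves to show that the test is conservative when $k>q$. Its pathwise inequality fails for $T_k$, but the conclusion remains true. We record this as a supplement, on which Theorem~\ref{th:main} does not depend.

\begin{theorem}\label{th:supp}
Under the same assumptions, if $k>q$, then for every real $c$,
\[
\limsup_{n\to\infty}\mathbb P(nmT_k\ge c)\le \mathbb P(C_k\ge c).
\]
\end{theorem}

Consider then the test that rejects when $nmT_k$ reaches the upper $\alpha$-quantile of $C_k$. Its rejection probability tends to one for $k<q$, tends to $\alpha$ for $k=q$, and is asymptotically at most $\alpha$ for $k>q$. This single test thus has all three properties claimed in \cite{NOTV}.

\section{Final remarks}\label{sec:final}

The polynomial $\bo H$ of Section~\ref{sec:proof} is implicit in \cite{NOTV}, whose linear approximation to $\widehat{\bo M}$ equals $\ave\bo H(\bo z_i)$. The simplification comes from noticing that $\widehat{\bo M}$ itself equals $\ave\bo H(\bo y_i)$. The proof also shows why fourth moments suffice. Without sixth moments, the block linking signal and noise has summands of infinite variance. Fourth moments still make this block $o_P(n^{-1/4})$, which is the rate the determinant requires.

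Two examples with $p=2$ and $k=1$ show that $T_k$ and $T_k^\circ$ cannot be interchanged in Theorem~\ref{th:main}. Both use Lemma~\ref{lem:blocks} below.

\emph{Part (ii) is false for $T_k^\circ$.} Let $q=1$, with a uniformly distributed signal. Then $\sqrt n\det\widehat{\bo M}$ has a centered, nondegenerate normal limit, so $\widehat{\bo M}$ is indefinite with probability tending to $1/2$. In that case $\bo a'\widehat{\bo M}\bo a=0$ for some unit vector $\bo a$, and $T_1^\circ=0$. But $C_1$ has no atom at zero.

\emph{The inequality in (iii) is false for $T_k$.} Let $q=0$. With probability bounded away from zero for large $n$, the matrix $\sqrt n\,\widehat{\bo M}$ lies in a given small neighborhood of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. There $nT_1$ is close to $1$ and $nT_1^*$ is close to $0$.

\section{Appendix: Proof of Theorem~\ref{th:main}}\label{sec:proof}

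Consider the matrix-valued Hermite polynomial
\[
\bo H(\bo x)=(\|\bo x\|^2-p-4)(\bo x\bo x'-\bo I_p)-2\bo I_p .
\]
Since $\ave\bo y_i\bo y_i'=E(\bo z\bo z')=\bo I_p$, we have exactly
\[
\widehat{\bo M}=\ave\bo H(\bo y_i)\qquad\mbox{and}\qquad \bo M=E\bo H(\bo z).
\]

Write $\bo y_i=\bo z_i+\bo\Gamma\bo z_i+\bo\gamma$. By the central limit theorem, $\bo\Gamma=\widehat{\bo S}^{-1/2}-\bo I_p$ and $\bo\gamma=-\widehat{\bo S}^{-1/2}\bar{\bo z}$ are $O_P(n^{-1/2})$. If $f$ is a polynomial of degree at most four, then $\ave f(\bo y_i)$ is a polynomial in $(\bo\Gamma,\bo\gamma)$. Its coefficients are linear combinations of sample moments of the $\bo z_i$ of order at most four, so they converge to their expectations. Hence
\begin{multline}\label{eq:taylor}
\ave f(\bo y_i)=\ave f(\bo z_i)+\bo\gamma'E[\nabla f(\bo z)]\\
+\tr\left(\bo\Gamma E[\bo z\nabla f(\bo z)']\right)+o_P(n^{-1/2}).
\end{multline}
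In particular,
\begin{equation}\label{eq:crude}
\widehat{\bo M}=\ave\bo H(\bo z_i)+O_P(n^{-1/2})\to_P\bo M .
\end{equation}

\begin{proof}[Proof of (i)]
By \eqref{eq:crude}, $T_k$ tends in probability to the mean of the $m$ smallest squared eigenvalues of $\bo M$. Only $d<m$ eigenvalues vanish, so the limit is positive.
\end{proof}

Now let $d\ge1$, and index the signal and noise blocks of a matrix by $1$ and $2$. The signal blocks are absent if $q=0$. Let $\bo G_r$ be standard Gaussian in the space of symmetric $r\times r$ matrices with inner product $\tr(\bo B\bo C)$. With an independent $\xi\sim N(0,1)$, put
\[
\bo N_r=\sqrt{2\sigma_1}\,\bo G_r+2\xi\bo I_r .
\]
In an orthonormal basis that starts with $\bo I_m/\sqrt m$, the coordinates of $\bo N_m$ are independent centered normal variables. The first has variance $2\sigma_1+4m$, and the other $(m-1)(m+2)/2$ have variance $2\sigma_1$. Thus
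\begin{equation}\label{eq:chi}
\|\bo N_m\|^2\sim C_k .
\end{equation}

\begin{lemma}\label{lem:blocks}
The block $\bo M_{11}$ is invertible, and
\[
\left(\widehat{\bo M}_{11},\ n^{1/4}\widehat{\bo M}_{12},\ n^{1/2}\widehat{\bo M}_{22}\right)
\to_d\left(\bo M_{11},\ \bo 0,\ \bo N_d\right).
\]
\end{lemma}

\begin{proof}
The first block is covered by \eqref{eq:crude}.

Next, $\bo H_{12}(\bo z)=(\|\bo z\|^2-p-4)\bo z_{(1)}\bo z_{(2)}'$ is odd in the noise and cubic in the signal. It therefore has mean zero and a finite moment of order $4/3$. The Marcinkiewicz--Zygmund strong law \cite[Sec.~2.5]{Durrett} says that an average of $n$ iid variables with these two properties is $o(n^{-1/4})$ almost surely. By \eqref{eq:crude}, $n^{1/4}\widehat{\bo M}_{12}\to_P\bo 0$.

For the last block, take a unit vector $\bo v$ in the noise subspace and let $h=\bo v'\bo H\bo v$. Write $\bo z=g\bo v+\bo u$, where $g=\bo v'\bo z\sim N(0,1)$ is independent of $\bo u$. With the centered variable $w=\|\bo u\|^2-(p-1)$,
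\begin{align*}
h(\bo z)&=(g^4-6g^2+3)+(g^2-1)w,\\
\nabla h(\bo z)&=4(g^3-3g)\bo v+2gw\bo v+2(g^2-1)\bo u .
\end{align*}
Each of $g^3-3g$, $gw$ and $(g^2-1)\bo u$ has mean zero and is uncorrelated with $g$ and $\bo u$. Both expectations in \eqref{eq:taylor} thus vanish for $f=h$. By polarization,
\begin{equation}\label{eq:noise}
\widehat{\bo M}_{22}=\ave\bo H_{22}(\bo z_i)+o_P(n^{-1/2}).
\end{equation}

The formula for $h$ also gives $Eh(\bo z)=0$ and, as $\Var(w)=\Var(\|\bo z\|^2)-2$,
\[
Eh(\bo z)^2=24+2\Var(w)=2\sigma_1+4 .
\]
For orthonormal noise vectors $\bo v_1,\bo v_2$, the same formula reads
\[
h_j(\bo z)=(g_1^2-1)(g_2^2-1)+(g_j^4-6g_j^2+3)+(g_j^2-1)s,
\]
where $g_1$, $g_2$ and $s=\|\bo z\|^2-g_1^2-g_2^2-(p-2)$ are independent. When $h_1h_2$ is integrated over $g_1$ and $g_2$, only the square of the common first term survives, so $E[h_1(\bo z)h_2(\bo z)]=4$. Diagonalizing a symmetric $d\times d$ matrix $\bo B$, with eigenvalues $b_j$, we get
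\begin{align*}
\Var\tr(\bo B\bo H_{22}(\bo z))&=2\sigma_1\sum_j b_j^2+4\Big(\sum_j b_j\Big)^2\\
&=\Var\tr(\bo B\bo N_d).
\end{align*}
So $\bo H_{22}(\bo z)$ has the mean and covariance of $\bo N_d$, and the central limit theorem in \eqref{eq:noise} gives the third limit. The convergence is joint because the first two limits are constant.

Finally, we have seen that $\bo M_{12}$ and $\bo M_{22}$ vanish. Hence $\bo M_{11}$ has rank $q$ by $H_{0,q}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Multiply the last $d$ rows and the last $d$ columns of $\widehat{\bo M}-n^{-1/2}t\bo I_p$ by $n^{1/4}$. This shows that the numbers $\sqrt n\,\hat\lambda_j$ are the zeros of the polynomial
\[
t\mapsto\det\begin{pmatrix}
\widehat{\bo M}_{11}-n^{-1/2}t\bo I_q & n^{1/4}\widehat{\bo M}_{12}\\
n^{1/4}\widehat{\bo M}_{12}' & n^{1/2}\widehat{\bo M}_{22}-t\bo I_d
\end{pmatrix}.
\]
By Lemma~\ref{lem:blocks}, its coefficients converge jointly in distribution to those of $\det(\bo M_{11})\det(\bo N_d-t\bo I_d)$, which has degree exactly $d$.

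When polynomials of degree at most $p$ converge to one of degree $d$, Rouch\'e's theorem shows that $d$ of their zeros converge to its zeros, with multiplicity, and that the rest go to infinity. For $m\le d$, the sum of the $m$ smallest squared moduli of the zeros is therefore continuous at such a limit. The continuous mapping theorem gives
\begin{equation}\label{eq:limit}
nmT_k\to_d Q_k\qquad\mbox{for all }k\ge q,
\end{equation}
where $Q_k$ is the sum of the $m$ smallest squared eigenvalues of $\bo N_d$. For $k=q$ this is $\|\bo N_d\|^2\sim C_q$, by \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of (iii)]
Taking $\bo U=\bo V_k$ gives $T_k^\circ\le T_k^*$. The lower right $m\times m$ corner of $\bo N_d$ is distributed as $\bo N_m$, so Lemma~\ref{lem:blocks} and \eqref{eq:chi} give $nmT_k^*\to_d C_k$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Appendix: Proof of Theorem~\ref{th:supp}}\label{sec:supp}

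For $X=\{x_1<\dots<x_r\}$, write $\Delta(X)=\prod_{i<j}(x_j-x_i)$. Given $\xi$, the eigenvalue density of the Gaussian orthogonal ensemble \cite[Thm.~2.5.2]{AGZ} shows that the spectrum $X_r$ of $\bo N_r$ has density proportional to
\begin{equation}\label{eq:goe}
\Delta(X)\prod_{x\in X}\omega(x),
\end{equation}
where $\omega$ is the $N(2\xi,2\sigma_1)$ density for every $r$.

\begin{lemma}\label{lem:couple}
For fixed $\xi$ and $m<d$, there is a coupling in which $X_m\subset X_d$.
\end{lemma}

In this coupling $Q_k\le\sum_{x\in X_m}x^2$. Integrating over $\xi$ and using \eqref{eq:chi}, we get $\mathbb P(Q_k\ge c)\le\mathbb P(C_k\ge c)$. Theorem~\ref{th:supp} then follows from \eqref{eq:limit} and the portmanteau theorem.

The lemma is akin to known results on stable polynomials and negative dependence \cite{BBL,Purbhoo}, and we claim no novelty for it. We prove it by the standard exchange of colors in two superimposed matchings, as used for example in \cite{Kuo}.

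\begin{proof}
First let \eqref{eq:goe} define laws on the subsets of $\{0,\dots,L\}$, with $L\ge d$ and arbitrary positive weights $\omega$. Consider families of $r$ vertex-disjoint lattice paths, with unit east and south steps, from the points $(0,x)$, $x\in X$, to the points $(j,j)$, $0\le j<r$. By the theorem of Gessel and Viennot \cite{GV}, their number is
\[
\det\left[\binom{x_i}{j-1}\right]_{i,j=1}^r=\frac{\Delta(X)}{0!\,1!\cdots(r-1)!}.
\]

Form a bipartite graph with two copies $a^+,a^-$ of each $a\in\{0,\dots,L\}^2$. Join $a^+$ to $b^-$ if $a\to b$ is an east or south step, or if $b=a$. Encode a path family by its steps, together with the edges $a^+a^-$ at unvisited points. As the steps form no directed cycle, this is a bijection onto the matchings whose uncovered vertices are exactly
\[
(0,x)^-,\ x\in X,\qquad\mbox{and}\qquad (j,j)^+,\ 0\le j<r .
\]
Let $\mathcal M_r$ consist of these matchings for all $r$-point sets $X$, each with weight $\prod_{x\in X}\omega(x)$. If a matching is drawn in proportion to its weight, its set $X$ has the law \eqref{eq:goe}.

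Draw independently a red matching from $\mathcal M_d$, with set $X$, and a blue one from $\mathcal M_m$, with set $Y$. Each $(j,j)^+$ with $m\le j<d$ is covered by blue only, and so starts a maximal alternating path. This path enters plus vertices along red edges, and every plus vertex covered by red is also covered by blue. It must therefore end at a minus vertex covered by blue only, that is, at $(0,x)^-$ with $x\in X\setminus Y$. Let $D$ be the set of these $d-m$ values of $x$.

Exchange the colors on these paths. The red matching now lies in $\mathcal M_m$, with set $X\setminus D$, and the blue one in $\mathcal M_d$, with set $Y\cup D$. The product of the weights is unchanged, and the same rule with the colors reversed undoes the exchange. We have a weight-preserving bijection from $\mathcal M_d\times\mathcal M_m$ to $\mathcal M_m\times\mathcal M_d$. Hence the subset $X\setminus D$ of $X$ has the $m$-point law \eqref{eq:goe}.

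By an affine change of variable, the same holds on the grids $\varepsilon\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$. For the normal density $\omega$, convergence of Riemann sums shows that the discrete laws tend weakly to the continuous ones as $\varepsilon\to0$. The couplings, viewed as laws of pairs of ordered vectors, are then tight. Any weak limit point is the required coupling, since being a subvector is a closed condition.
\end{proof}

\begin{thebibliography}{16}

\bibitem{Blanchard}
G.~Blanchard, M.~Sugiyama, M.~Kawanabe, V.~Spokoiny, and K.-R. M\"uller, ``Non-Gaussian component analysis: a semi-parametric framework for linear dimension reduction,'' in \emph{Advances in Neural Information Processing Systems}, 2005, pp. 131--138.

\bibitem{Cardoso}
J.-F. Cardoso, ``Source separation using higher order moments,'' in \emph{Proc. ICASSP}, 1989, pp. 2109--2112.

\bibitem{NOTV}
K.~Nordhausen, H.~Oja, D.~E. Tyler, and J.~Virta, ``Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace,'' arXiv:1701.06836, 2017.

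\bibitem{NOT}
K.~Nordhausen, H.~Oja, and D.~E. Tyler, ``Asymptotic and bootstrap tests for subspace dimension,'' arXiv:1611.04908, 2016.

\bibitem{RN}
U.~Radojicic and K.~Nordhausen, ``Non-Gaussian component analysis: testing the dimension of the signal subspace,'' arXiv:2007.02751, 2020.

\bibitem{ET}
M.~L. Eaton and D.~E. Tyler, ``On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix,'' \emph{Ann. Statist.}, vol.~19, pp. 260--271, 1991.

\bibitem{BM}
C.~Bontemps and N.~Meddahi, ``Testing normality: a GMM approach,'' \emph{J. Econometrics}, vol. 124, pp. 149--186, 2005.

\bibitem{Klar}
B.~Klar, ``A treatment of multivariate skewness, kurtosis, and related statistics,'' \emph{J. Multivariate Anal.}, vol.~83, pp. 141--165, 2002.

\bibitem{AFS}
D.~Amengual, G.~Fiorentini, and E.~Sentana, ``Multivariate Hermite polynomials and information matrix tests,'' CEMFI Working Paper 2103, 2021.

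\bibitem{Hsu}
P.~L. Hsu, ``On the limiting distribution of roots of a determinantal equation,'' \emph{J. London Math. Soc.}, vol.~16, pp. 183--194, 1941.

\bibitem{Durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.

\bibitem{AGZ}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{BBL}
J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett, ``Negative dependence and the geometry of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~22, pp. 521--567, 2009.

\bibitem{Purbhoo}
K.~Purbhoo, ``Total nonnegativity and stable polynomials,'' arXiv:1611.07548, 2016.

\bibitem{Kuo}
E.~H. Kuo, ``Applications of graphical condensation for enumerating matchings and tilings,'' \emph{Theoret. Comput. Sci.}, vol. 319, pp. 29--57, 2004.

\bibitem{GV}
I.~Gessel and G.~Viennot, ``Binomial determinants, paths, and hook length formulae,'' \emph{Adv. Math.}, vol.~58, pp. 300--321, 1985.

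\end{thebibliography}

\end{document}
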